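# Which recovery speed makes a self-organized branching ratio fluctuate the most?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of $N$ excitable automata with depressing synapses keep their branching ratio $\sigma$ close to one. Simulations have reported fluctuations of size $N^{-1/4}$. We ask how large these fluctuations can be made by choosing the recovery parameter $\epsilon$. We treat the stationary annealed network, in which every neuron redraws its inputs at each step, for $N^{1/3}\le\epsilon\le N^{2/3}$. We prove that the largest standard deviation in this range is asymptotic to $C N^{-1/4}(\log N)^{1/2}(\log\log N)^{1/4}$, and that it occurs at $\epsilon\sim C'(N\log\log N)^{1/2}$, with explicit constants. The main step is an asymptotically exact formula for the variance, uniform for $N^{1/3+\delta}\le\epsilon\le N^{2/3-\delta}$. The maximum marks a transition with coexistence, at which the distribution of $\sigma$ changes from a parabola with Gaussian tails to a much narrower Gaussian.

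**Contents.** 1 Introduction · 2 The model · 3 Mean-field analysis · 4 Results · 5 Discussion

## 1. Introduction

Self-organized criticality [1] replaces the tuning of a control parameter by a feedback mechanism. The parameter then becomes a random variable, and the width of its distribution measures how well the feedback works. This width is central to the debate on non-conservative models. For the depressing synapses of Levina, Herrmann and Geisel [2], it was reported not to vanish in large networks, a behavior called quasi-criticality [3, 4]. Costa, Copelli and Kinouchi [5] placed similar synapses on a sparse network of excitable automata. They measured a standard deviation $\Delta^*\propto N^{-1/4}$ for the branching ratio, and attributed its decay to very slow recovery. As far as we know, this exponent has not been derived.

Later simulations confirmed that the distribution narrows with $N$ [6]. Kinouchi *et al.* [7] showed that the mean-field fixed point is a weakly damped focus, and observed numerically a crossover in $\Delta^*$ that depends on the recovery time. The closest rigorous result we know concerns another model. Ráth, Szőke and Yeo [8] obtain Gaussian fluctuations for the control parameter of slightly subcritical frozen percolation, and leave the regime of supercritical excursions as a conjecture. Related phenomena occur in epidemics, where escape from a focus has been studied by asymptotic methods [9, 10], and a sawtooth limit has been proved for recurrent outbreaks [11].

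Here we ask which recovery speed makes the network of [5] fluctuate the most. For its annealed version and $N^{1/3}\le\epsilon\le N^{2/3}$, we find the position and height of the maximum. The lower end of this range is the scaling used in [5] to obtain critical avalanches. At the upper end, the mean-field offset of $\sigma$ from one, of order $\epsilon/N$, catches up with the fluctuations. The worst-case exponent turns out to be exactly $1/4$.

The proof uses three classical ideas: averaging over a conserved energy [12], corrected test functions [13], and Kendall's extinction probability for time-dependent branching [14]. All the estimates needed for the $N$-neuron chain are proved below.

## 2. The model

Fix integers $K,n\ge2$ and numbers $u\in(0,1)$ and $A\in(1/K,1]$. Put $\alpha=AK>1$ and $r=\epsilon/(NK)$. Neuron $j$ is quiescent ($S_j=0$), firing ($S_j=1$) or refractory ($2\le S_j\le n-1$). Its outgoing synapses have strength $P_j$, and its local branching ratio is $\sigma_j=KP_j$. The global branching ratio and the synaptic output are

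$$\sigma=\frac1N\sum_j\sigma_j,\qquad Y=\sum_{j:\,S_j=1}\sigma_j .$$

A superscript $+$ denotes the value at the next time step. The rules are as follows.

- **Firing.** Each quiescent neuron draws $K$ neurons, independently and uniformly. Each drawn neuron $j$ that is firing excites it with probability $P_j$. Quiescent neurons therefore fire independently at the next step, with probability
$$\Pi=1-\big(1-Y/(KN)\big)^K. \tag{1}$$
- **Refractory time.** The other states advance as $1\to2\to\dots\to n-1\to0$.
- **Driving.** After a step with no firing, a uniformly chosen quiescent neuron fires, if there is one.
- **Depression and recovery.**
$$\sigma_j^+=\sigma_j+r(\alpha-\sigma_j)-u\sigma_j\mathbf 1\{S_j=1\}. \tag{2}$$

Annealing can be implemented in several ways [5, 6]. We depress the synapses of the neuron that actually fired. We redraw inputs rather than outputs, so that (1) has exactly the form used in the mean-field calculation of [5].

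For large $N$ the interval $[r\alpha,\alpha]$ is invariant under (2), and we take all $\sigma_j$ in it. Thus $Y=0$ exactly at silent steps. The chain is Feller on a compact space, so it has a stationary distribution. Our results hold uniformly over all stationary distributions, and $\Delta^*$ denotes the stationary standard deviation of $\sigma$.

## 3. Mean-field analysis

Define

$$\omega^2=r(\alpha-1),\qquad a=\frac{N\omega^2}{u},\qquad p=\frac{\sigma-1}{\omega},\qquad z=\frac Ya,\qquad y=\log z .$$

Thus $\omega^2\asymp\epsilon/N$ and $a\asymp\epsilon$. Let $\mathbb E_t$ denote expectation given the past up to time $t$, and let $R$ be the sum of $\sigma_j^+$ over the currently non-quiescent neurons. The following identities are exact:

$$p^+=(1-r)p+\omega(1-z),\qquad \mathbb E_tY^+=\Pi\,(N\sigma^+-R)\quad\text{if }Y>0. \tag{3}$$

To leading order, in the time $\tau=\omega t$, they describe the flow of the vector field

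$$X=(1-z)\partial_p+pz\,\partial_z .$$

This flow preserves the measure $dp\,dy$ and the Volterra energy

$$H=\tfrac12p^2+z-1-\log z .$$

We set $H=\infty$ at silent steps. Write $\oint\varphi$ for the time integral of $\varphi$ over the orbit $H=h$. It equals $\frac{d}{dh}\int_{H\le h}\varphi\,dp\,dy$. Put

$$T=\oint1,\quad I(h)=\int_{H\le h}dp\,dy,\quad D(h)=\int_{H\le h}\frac{dp\,dy}{z},\quad \Phi(h)=\int_0^h\frac ID,\quad \beta=\Phi(\infty).$$

Replacing $y$ by the smooth coordinate $\operatorname{sign}(y)\sqrt{2(e^y-1-y)}$ turns the orbits into circles. A circular mean of a smooth function is smooth in the squared radius, with $k$ derivatives controlled by $2k$ derivatives of the function. Hence orbit integrals are smooth on $[0,\infty)$. The same coordinates give $I'(0)=D'(0)=2\pi$ and $T\asymp\sqrt{1+h}$.

Integrating first in $z$ gives $D(h)\sim\sqrt{2\pi}\,e^{h+1}$ as $h\to\infty$. Therefore $\Phi'(0)=1$ and $\beta-\Phi(h)=O(e^{-h/2})$. Numerically $\beta\approx1.68$; this value is not used in the proofs.

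We shall need

$$\oint p^2=\oint(z-1)^2=I,\qquad \oint z\,\partial_z^2f(H)=(Df')',\qquad \oint\frac{(1-z)^2}{z}=D. \tag{4}$$

The first follows from $\oint p^2=\int p\,dy$ and $X[p(z-1)+p^3/3]=p^2-(z-1)^2$. For the second, integration in $z$ gives

$$\int_{H\le h}\partial_z^2f(H)\,dp\,dz=f'(h)\int_{H\le h}\partial_z^2H\,dp\,dz=f'(h)D(h),$$

and we differentiate in $h$. The third is the coefficient of $f''$ in the second.

The corrections to the flow involve the constants

$$v=\frac{2\alpha}{2+(2-u)(\alpha-1)},\qquad \gamma_1=\frac1{\alpha-1},\qquad \gamma_2=\frac1u\Big[\frac{K-1}{2K}+(n-1)(1-u)\Big],$$

and $\gamma=\gamma_1+\gamma_2$. We will see that the damping per step is $\gamma\omega^2$ and the noise strength is $v/(2a)$. Their ratio is

$$\theta=\frac{2\gamma a\omega^2}{v}=\frac{2\gamma N\omega^4}{uv}\asymp\frac{\epsilon^2}{N}.$$

## 4. Results

### 4.1 The variance and its maximum

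Let $\ell=\log N$, $L_0=\log(a\omega)$ and $L_1=\log(1/\omega)$. Define

$$g(p)=\begin{cases}L_0+L_1-p^2/2,& p^2\le2L_0,\\ L_1\exp[-(p^2/2-L_0)/L_1],& p^2>2L_0,\end{cases}$$

and

$$J_k=\int p^kg(p)\,dp,\qquad w=\frac{J_0}{J_0+2\pi e^{\beta\theta}/(1+\theta)} .$$

Fix $\delta\in(0,1/6)$. For $N^{1/3+\delta}\le\epsilon\le N^{2/3}$ we have $L_0\asymp L_1\asymp\ell$, so $J_0\asymp\ell^{3/2}$ and $J_2\asymp\ell^{5/2}$.

**Theorem 1.** *As $N\to\infty$, uniformly for $N^{1/3+\delta}\le\epsilon\le N^{2/3-\delta}$,*

$$(\Delta^*)^2\sim\omega^2\Big[\frac{1-w}{1+\theta}+w\,\frac{J_2}{J_0}\Big]. \tag{5}$$

The two terms come from two components of the distribution.

**Theorem 2.** *Let $\varphi$ be smooth with compact support. Uniformly for $\epsilon\ge N^{1/3+\delta}$ with $\theta\le\ell^2$,*

$$\mathbb E\,\varphi(p/\sqrt\ell)=(1-w)\varphi(0)+\frac w{J_0}\int\varphi(p/\sqrt\ell)\,g(p)\,dp+o(1).$$

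*If also $\theta\to\infty$, then $\mathbb E\,\varphi(p\sqrt\theta)=(1-w)\,\mathbb E\,\varphi(Z)+o(1)$, where $Z$ is standard normal.*

**Theorem 3.** *Let $c_*=\frac14+2/(50+15e\sqrt\pi\operatorname{erfc}1)\approx0.2826$. Then*

$$\sup_{N^{1/3}\le\epsilon\le N^{2/3}}\Delta^*\sim(c_*\log N)^{1/2}\Big(\frac{3uv\log\log N}{4\beta\gamma N}\Big)^{1/4}.$$

*This value is attained asymptotically at*

$$\epsilon_c=\frac K{\alpha-1}\Big(\frac{3uv}{4\beta\gamma}\,N\log\log N\Big)^{1/2},$$

*and any sequence in the range that attains it asymptotically satisfies $\epsilon\sim\epsilon_c$.*

**Conventions.** We assume $N^{1/3}\le\epsilon\le N^{2/3}$ throughout, so that $a\omega\ge c$ and $a\omega^4\le C$. Constants may depend on $K,n,u,A,\delta$ and on fixed test functions. We write $\Delta F=F^+-F$.

The symbol $O^*$ allows a fixed power of $\ell$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$, and *small* if it is $O(\ell^{-k})$ for every $k$. We write $\doteq$ for equality up to a small error.

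### 4.2 Confinement near the critical point

Suppose that $0<Y\le N/2$ and $N\sigma^+-R\ge N/2$, and let $m=\mathbb E_tY^+/Y$. The second derivative of $s\mapsto\log\mathbb E_te^{-sY^+}$ is a variance under a tilted product measure. For $0\le s\le1$ it is comparable to $\Pi\sum_{S_j=0}(\sigma_j^+)^2$, and hence to $Y$. Thus

$$cs^2Y\le\log\mathbb E_te^{-sY^+}+smY\le Cs^2Y\qquad(0\le s\le1). \tag{6}$$

**Lemma 1.** *There is $c_0\in(0,1)$ with the following property. For $\omega\le\xi\le\alpha$ and any initial state, the probability that $\sigma-1$ stays in $[\xi,(1+c_0)\xi]$ for $k$ steps is at most $2e^{-ck\xi/\ell}$.*

*Proof.* Stop when $\sigma^+-1$ leaves the interval. This is a stopping time, since $\sigma^+$ is determined by the present state. Before it, (2) gives $uY/N\le r\alpha+c_0\xi\le2c_0\xi$. After the first $n$ steps we therefore have $R/N\le Cc_0\xi$.

For small $c_0$ it follows that $N\sigma^+-R\ge N$, and that $1+\xi/2\le m\le1+2\xi$ when $Y>0$. By (6), there are $s_a=c\xi\le1$ and $s_b=\min(1,C\xi)$ such that, for $Y>0$,

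$$\mathbb E_te^{-sY^+}\le e^{-s(1+\xi/4)Y}\quad(s\le s_a),\qquad \mathbb E_te^{-sY^+}\ge(1+cs^2Y)e^{-sY}\quad(s_b<s\le1).$$

Consider

$$F(Y)=\int_0^{s_a}\frac{1-e^{-sY}}s\,ds-\xi\int_{s_b}^1\frac{1-e^{-sY}}{s^2}\,ds+C_1\ell\,(1-e^{-s_aY})+\xi\mathbf 1\{Y=0\}.$$

For $Y>0$ all four terms have nonnegative drift. We claim that the total drift is always at least $c\xi$.

- If $Y\ge1$, the first two drifts are at least $c\xi\min(1,\xi Y)$ and $c\xi(e^{-s_bY}-e^{-Y})$. Use the first when $\xi Y\ge1$ or $s_b\ge1/2$, and the second otherwise.
- If $0<Y\le1$, the next step is silent with probability at least $(1-1/N)^N\ge1/4$. The fourth term suffices.
- If $Y=0$, then $Y^+\le\alpha$ and $\mathbb E_tY^+\ge1$. The third term gains at least $cC_1\xi\ell$, and the others lose at most $C\xi\ell$. Take $C_1$ large.

Since $|F|\le C\ell$, the mean exit time is at most $C\ell/\xi$ from every state. Iterating Markov's inequality finishes the proof. ∎

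**Lemma 2.** *Outside an event of negligible probability, $|p|\le3\ell^2$ and $z\le3\ell^4$.*

*Proof.* Let $\xi_k=\frac12\omega\ell^2(1+c_0)^{k/2}$. Since $\Delta\sigma\le r\alpha$, the variable $\sigma-1$ needs at least $c\xi_k/\omega^2$ steps to rise from $[\xi_k,\xi_{k+1}]$ above $\xi_{k+2}$. By Lemma 1 it falls below $\xi_k$ sooner, except with probability $2e^{-c\ell^3}$.

Take a union bound over the levels and over the preceding $N$ steps. Then $\sigma-1$ falls below $\xi_0$ within $O(\omega^{-2})$ steps, and afterwards stays below $\xi_2$. Thus $p\le\ell^2$ outside a negligible event.

Next let $V=\exp[(p^2/2+p+z)/\ell]$. Convexity and (3) give $\Delta(p^2/2)\le\omega p^+(1-z)$. Independence of the firings, together with $N\Pi\le Y$, gives

$$\ell\log\mathbb E_te^{z^+/\ell}\le z+\omega p^+z+\frac{\alpha^2z}{a\ell}+\frac\alpha a ,$$

where the last term covers the driving. Adding these bounds and using $a\omega\ge c$, we get

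$$\ell\log\frac{\mathbb E_tV^+}{V}\le\omega\big[(1-r-r/\omega)\,p+C-z/2\big].$$

When $p\le\ell^2$, the right side is at most $-\omega$ unless $p\ge-C$ and $z\le3\ell^2$. Hence $\mathbb E_tV^+\le e^{-\omega/\ell}V+e^{\ell^3}$ on $\{p\le\ell^2\}$.

Iterate this for $N^2$ steps on the event that $p\le\ell^2$ throughout, using the deterministic bound $V\le e^{CN}$. Markov's inequality then shows that $V>e^{2\ell^3}$ has negligible probability. ∎

From now on we discard negligible events. All remaining test functions are bounded by powers of $N$, so this changes expectations by negligible amounts.

Bernstein's inequality shows that $O^*(a)$ neurons are non-quiescent, and that

$$|Y^+-\mathbb E_tY^+|=O^*(1+\sqrt Y). \tag{7}$$

Put $\zeta=\omega+a^{-1/2}$ and $\mu=N^{-1}\sum_j(\sigma_j^+)^2$. Then $\Delta z=O^*(\zeta)$, and consequently

$$R=(1-u)\sum_{k=0}^{n-2}Y_{t-k}+O^*(ra)=(n-1)(1-u)Y+O^*(a\zeta).$$

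Expanding (1) and (3) gives, for $Y>0$,

$$\mathbb E_tz^+=z\big[1+\omega p^+-\gamma_2\omega^2z+O^*(\omega^2\zeta)\big],\qquad \operatorname{Var}_tY^+=Y\big[\mu+O^*(\omega^2)\big]. \tag{8}$$

For $Y=0$ we have $\mathbb E_tY^+=1+O^*(\omega)$.

**Lemma 3.** $\mathbb E|\mu-v|=O^*(\omega^{1/2})$.

*Proof.* Let $\hat\Pi=O^*(r)$ be the probability that a given quiescent neuron fires next, driving included. From (2),

$$\mathbb E_t\Delta\mu=2r(\alpha-\mu)-u(2-u)\hat\Pi\mu+O^*(r\omega),\qquad \mathbb E_t\Delta(\sigma^+)=r(\alpha-1)-u\hat\Pi+O^*(r\omega).$$

Both increments are $O^*(r)$. The terms in $\hat\Pi$ cancel in the drift of $\Xi=\mu[1-(2-u)(\sigma^+-1)]-v$, leaving

$$\mathbb E_t\Delta\Xi=-\frac{2\alpha r}{v}\,\Xi+O^*(r\omega).$$

Stationarity of $\Xi^2$ gives $\mathbb E\,\Xi^2=O^*(\omega)$. Finally, $\Xi=\mu-v+O^*(\omega)$. ∎

### 4.3 Moderate oscillations

Put $h_N=\eta\ell$, with $0<\eta<\delta$. Let $\|\cdot\|_k$ be the $C^k$ norm in the coordinates $(p,y)$.

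**Lemma 4.** *Suppose $\epsilon\ge N^{1/3+\delta}$ and $\theta\le\ell^2$. There are constants $k,c,C$ independent of $\eta$, and a number $0\le c_N\le C(1+\theta)$, such that for large $N$*

$$\Big|\mathbb E\varphi-c_N\int\varphi\,e^{-\theta\Phi(H)}\,dp\,dy\Big|\le N^{C\eta-c}\|\varphi\|_k \tag{9}$$

*for all smooth $\varphi$ supported in $\{H\le h_N+3\}$.*

*Proof.* Let $\psi$ be smooth and constant on $\{H\ge h_N+3\}$. It does not change in a step from $Y=0$. On the support of its derivatives, $1/z\le CN^\eta$. Taylor's formula, (3) and (8) give

$$\mathbb E_t\Delta\psi=\omega X\psi+\omega^2\mathcal B\psi+\frac{\mu z}{2a}\psi_{zz}+O^*\big(\zeta^3N^{C\eta}\|\psi\|_3\big), \tag{10}$$

where

$$\mathcal B=-\gamma_1p\,\partial_p+z(1-z-\gamma_2z)\partial_z+\tfrac12\big[(1-z)^2\partial_p^2+2pz(1-z)\partial_p\partial_z+p^2z^2\partial_z^2\big].$$

Define

$$Q=\gamma_1p^2+\gamma_2(z-1)^2,\qquad \chi=\gamma_2p+\tfrac12p(z-1)+\tfrac16p^3 .$$

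Direct differentiation, using $XH=0$, shows that

$$\mathcal Bf(H)=f'(H)\,(X\chi-Q). \tag{11}$$

*Step 1: equidistribution on orbits.* Suppose that $\oint\varphi=0$ at every level. Then

$$\psi=\frac1T\int_0^T\tau\,\varphi\circ e^{\tau X}\,d\tau$$

solves $X\psi=\varphi$. In the coordinates $(p,y)$, the Jacobian of $X$ has norm at most $1+z$, and $\oint(1+z)=2T=O(\sqrt\ell)$. The higher derivatives of $X$ are $O(\ell)$. By Gronwall's inequality, derivatives of any fixed order of the flow over one period are $N^{o(1)}$.

Thus $\|\psi\|_3\le N^{C\eta}\|\varphi\|_3$. Take expectations in (10) and divide by $\omega$. Since $\zeta^2/\omega=O^*(1/(a\omega))=O^*(N^{-3\delta/2})$, we find that $|\mathbb E\varphi|$ obeys the bound in (9).

*Step 2: balance between orbits.* Let $\mathcal A=(2a\omega^2/v)\mathcal B+z\partial_z^2$. Apply (10) to $\psi=f(H)$ and multiply by $2a/v$. By Lemma 3 and $a\zeta^3=O^*(\zeta)$,

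$$|\mathbb E\mathcal A\psi|\le N^{C\eta-c}\|\psi\|_3 .$$

By (4) and (11), $\oint\mathcal A\psi=(Df')'-\theta If'$.

Now suppose that $\int\varphi\,e^{-\theta\Phi(H)}\,dp\,dy=0$, and set

$$F(h)=-\int_h^\infty e^{-\theta(\Phi(x)-\Phi(h))}\Big(\oint\varphi\Big)(x)\,dx,\qquad f'=F/D .$$

Then $F(0)=0$, so $f$ is smooth at $0$. Also $F$ vanishes beyond $h_N+3$, and $F'-\theta\Phi'F=\oint\varphi$. The exponential in the integral is at most one. This equation therefore bounds any fixed number of derivatives of $f$ by $N^{C\eta}\|\varphi\|_k$, for a suitable $k$.

Since $\oint(\mathcal A\psi-\varphi)=0$, Step 1 applies to $\mathcal A\psi-\varphi$. This proves (9) for such $\varphi$.

Finally, fix a bump function $\varphi_0\ge0$ that is positive at $H=0$. Put $c_N=\mathbb E\varphi_0/\int\varphi_0e^{-\theta\Phi(H)}\,dp\,dy$. The denominator is at least $c/(1+\theta)$. Subtracting a multiple of $\varphi_0$ reduces a general $\varphi$ to the previous case. ∎

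We now fix $\eta$ with $C\eta<c$. The error in (9) is then small whenever $\|\varphi\|_k=O^*(1)$. Put

$$d=c_Ne^{-\beta\theta},\qquad \bar d=d+\ell^{-10}.$$

Thus $d$ is the stationary density near the level $h_N$, and every small error is $o(\bar d)$.

### 4.4 Bursts

A *trough* is a time at which $p$ crosses $-1$ upwards. A *cycle* runs from one trough to the next. It is *deep* if its initial energy $H_{\rm tr}$ exceeds $h_N-1$. The *amplitude* $M$ of a deep cycle is the value of $p$ when $z$ first reaches $1/\ell$. Define a measure on cycles by

$$\nu(\cdot)=\omega^{-1}\,\mathbb P(\text{a deep cycle starts at time }0\text{ and belongs to }\cdot\,),$$

and let $|\nu|$ be its mass. By stationarity, for any observable $\Psi$,

$$\mathbb E[\Psi;\ \text{time }0\text{ lies in a deep cycle}]=\int\Big(\omega\sum_{\rm cycle}\Psi\Big)d\nu. \tag{12}$$

Let $Y_*=e^{\sqrt\ell}/\omega$.

**Lemma 5.** *Suppose $\epsilon\ge N^{1/3+\delta}$. Outside a negligible event, the following hold within $\ell^3/\omega$ steps of time $0$.*

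*(a) Over any stretch on which $Y\ge Y_*/\ell$, the variable $y$ changes by $\omega\sum p+o(1)$ and $H$ changes by $o(1)$. In particular, $\min(H,L_0-\sqrt\ell+3)$ changes by $o(1)$ over the whole window.*

*(b) A deep cycle consists of a slow rise of $p$ from $-1$ to $M\ge\sqrt{h_N}$, a burst of $o(M/\omega)$ steps with $|p|\le M+1$, and a slow rise from $-M+o(1)$ to $-1$. During the slow rises, $z\le2/\ell$ and $\Delta p=(1+o(1))\omega$.*

*(c) If $H>h_N$ at time $0$, then time $0$ lies in a deep cycle.*

*Moreover, for $x\ge0$ we have $\nu(M>x)\le C|\nu|e^{-cx^2/\ell}$, up to a negligible error.*

*Proof.* Let $\xi=Y^+/\mathbb E_tY^+-1$. When $Y\ge Y_*/\ell$, equations (7) and (8) give $\xi=O^*(Y_*^{-1/2})$ and

$$\Delta y=\omega p+\xi+O^*(\omega^2+1/Y_*),\qquad \Delta H=(z-1)\xi+O^*(\omega^2+1/Y_*).$$

The remainders sum to $o(1)$. By Azuma's inequality, the martingale sums are $O^*((\omega Y_*)^{-1/2})=o(1)$. The last assertion of (a) follows because $Y\ge ae^{-H-1}$.

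A deep cycle therefore has $H>h_N-2$ throughout. In the strip $1/(2\ell)\le z\le2\sqrt\ell$, this forces $|p|\ge\sqrt{h_N}$. The cycle starts below the strip, and $p$ rises at speed $(1+o(1))\omega$ until $z$ reaches $1/\ell$. By (a), $z$ then crosses the strip upwards in $O(\log\ell/(\omega\sqrt\ell))$ steps.

While $z\ge\sqrt\ell$, the variable $p$ falls by at least $\omega\sqrt\ell/2$ per step. Conservation of $H$ gives $|p|\le M+1$. After $O(M/(\omega\sqrt\ell))$ steps, $z$ must therefore drop below $\sqrt\ell$, and by (a) it does so with $p<0$. It then descends to $1/\ell$ as quickly as it rose.

Conservation of $H$ now gives $p=-M+o(1)$. By (a), $z$ stays below $2/\ell$ while $p<0$. This proves (b). The same analysis, started at any state with $H>h_N-2$, produces a trough within $O(\ell^2/\omega)$ steps. Together with (a), this gives (c).

For $x\ge2$, the event $M>x$ requires $p$ to cross $[x/(1+c_0),x]$ monotonically. This takes at least $cx/\omega$ steps. Lemma 1, applied at the entrance time, gives the tail bound. ∎

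### 4.5 The distribution of amplitudes

Averaging fails when the network can fall silent. The next lemma connects the density $d$ of Lemma 4 to the frequency of silent steps, and through them to the largest bursts.

**Lemma 6.** *Suppose $\epsilon\ge N^{1/3+\delta}$ and $\theta\le\ell^2$. Then, uniformly in $x\ge0$,*

$$\nu(M>x)=d\,g\big(\max(x,\sqrt{2h_N})\big)+o(\bar d\ell).$$

*Proof.* Write $q[\psi]=\mathbb E[\psi(p);Y=0]$ and $\kappa=(1-z)^2e^{-z-p^2/2}$.

*Step 1: a flux that is the same at every energy.* Let $W=e^{-H}=ze^{1-z-p^2/2}$ and $U=aW$. Note that

$$XW=0,\qquad W_z=(1-z)W/z,\qquad W_{zz}=(z-2)W/z,\qquad W/z\le e .$$

Split a step into the move from $(p,z)$ to $(p^+,\mathbb E_tz^+)$ and the fluctuation of $z^+$. The first part multiplies $W$ by $1+O^*(\omega^2)$. Using (7) and (8) for the second, we obtain for $Y>0$

$$\mathbb E_t\Delta U=O^*(W),\qquad \mathbb E_t(\Delta U)^2=U\,[e\mu\kappa+O^*(\zeta)],\qquad \Delta U=O^*(1+\sqrt U).$$

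For $Y=0$ we have $U^+\le e\alpha$ and $\mathbb E_tU^+\doteq e^{1-p^2/2}$.

Let $k\ge0$ be a smooth function supported in $(-1,1)$ whose integer translates sum to one. For $h_N-4\le h\le L_0+4\sqrt\ell$, define $F$ by

$$F(0)=0,\qquad F'(0)=1,\qquad F''(U)=-k(H-h)/U .$$

With $U_0=ae^{-h}$, this function is linear for $U\le U_0/e$ and constant for $U\ge eU_0$. In the Taylor expansion of $\mathbb E_t\Delta F$ for $Y>0$, the first-order term is $O^*(e^{-h})$ and the third-order term is $O^*(U_0^{-1/2})$. Both are small. Stationarity and Lemma 3 give

$$\mathbb E[\kappa\,k(H-h)]\doteq\frac2v\,q[e^{-p^2/2}].$$

At $h=h_N$ we can evaluate the left side by Lemma 4. By (4), $\oint\kappa=e^{-h-1}D(h)\to\sqrt{2\pi}$. Hence

$$\frac2v\,q[e^{-p^2/2}]=\sqrt{2\pi}\,d+o(\bar d). \tag{13}$$

Summing over translates of $k$, we obtain for $h_N-2\le h_1\le h_2\le L_0+3\sqrt\ell$

$$\mathbb E[\kappa;\,h_1<H\le h_2]=\sqrt{2\pi}\,d\,(h_2-h_1)+o(\bar d\ell). \tag{14}$$

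*Step 2: low activity.* Let $\psi(p)\ge0$ have $C^2$ norm $O^*(1)$. Let $s=s(p)$ satisfy $\omega e^{-3\sqrt\ell}\le s\le e^{-\sqrt\ell}$ and $|s'|+|s''|\le Cs$ near the support of $\psi$.

For the test function $\psi e^{-sY}$, only $sY\le\ell^3$ matters. There $z$ is small, so $\Delta p/\omega\doteq1$. For $Y>0$, equation (8) gives

$$\log\mathbb E_te^{-sY^+}=-sY(1+\omega p)+\tfrac12\mu s^2Y+O^*\big(sY(\omega^2+s^2)\big).$$

For $Y=0$ we have $(1-\mathbb E_te^{-sY^+})/s\doteq1$. Stationarity and Lemma 3 therefore yield

$$\omega\,\mathbb E[\psi'e^{-sY}]+\mathbb E\Big[\psi\Big(\frac{vs}2-\omega p-\omega\frac{s'}s\Big)sYe^{-sY}\Big]=q[s\psi]+(\omega+\max s)\cdot\text{small}, \tag{15}$$

where the maximum is over the support of $\psi$.

Put $s_1=\omega e^{\sqrt\ell}$. For constant $s\in[s_1,e^{-\sqrt\ell}]$, equation (15) says that

$$\mathbb E[\psi\,sYe^{-sY}]\doteq\frac2v\,q[\psi].$$

For $e^{-\sqrt\ell}\le s\le1$, use the lower bound in (6) with the same test function. It shows that this expectation is at most $Cq[\psi]$, up to a small error. The same bound holds for $\mathbb E[\psi e^{-Y}]$, because an active step is followed by a silent one with probability at least $(1-Y/(KN))^{KN}\doteq e^{-Y}$.

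Since $e^{-s_1Y}=e^{-Y}+\int_{s_1}^1sYe^{-sY}\,ds/s$, we conclude that

$$\mathbb E[\psi e^{-s_1Y}]\doteq\frac2v\big(L_1+O(\sqrt\ell)\big)\,q[\psi]. \tag{16}$$

Take $\psi=e^{-p^2/2}$. Up to small errors, $\psi e^{-s_1Y}$ lies between $\kappa\mathbf 1\{H>L_0+2\sqrt\ell\}$ and $\kappa\mathbf 1\{H>L_0\}$. Equations (13), (14) and (16) then give

$$\mathbb E[\kappa;H>h]=\sqrt{2\pi}\,d\,(L_0+L_1-h)+o(\bar d\ell)\qquad(h_N-2\le h\le L_0).$$

By Lemma 5(b), $\omega\sum_{\rm cycle}\kappa=\sqrt{2\pi}+o(1)$, since $\kappa$ is small during the burst. Lemma 5(a) and (12) now imply

$$\nu(H_{\rm tr}>h)=d\,(L_0+L_1-h)+o(\bar d\ell)\qquad(h_N-1\le h\le L_0-\sqrt\ell+1). \tag{17}$$

In particular, $|\nu|=O(\bar d\ell)$.

*Step 3: ignition.* Say that a deep cycle *ignites* when it first has $Y\ge Y_*$. Let $M_0$ be the value of $p$ at that time, and put $G(x)=\nu(M_0>x)$. Lemma 5(a) gives

$$\frac{M^2}2=\begin{cases}H_{\rm tr}+o(\ell),&H_{\rm tr}\le L_0-\sqrt\ell+1,\\ L_0+M_0^2/2+o(\ell),&\text{otherwise.}\end{cases} \tag{18}$$

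Cycles with $H_{\rm tr}>L_0-\sqrt\ell+1$ have $M_0>1$. Cycles with $H_{\rm tr}<L_0-\sqrt\ell-1$ ignite at once. By (17),

$$G(x)=dL_1+o(\bar d\ell)\qquad(0\le x\le1). \tag{19}$$

Let

$$\lambda(p)=\frac{e^{-p^2/2}}{\int_p^\infty e^{-x^2/2}\,dx},\qquad \Lambda(p)=\int_0^p\lambda,\qquad s_0=\frac{2\omega}v\lambda .$$

Then $\lambda'=\lambda(\lambda-p)$. For $p\ge0$ we have $\lambda\asymp1+p$ and $\Lambda=p^2/2+O(\log(2+p))$. The choice of $s_0$ is suggested by the extinction probability in [14].

Take $\psi$ as in Step 2, supported in $[0,C\sqrt\ell]$, with $\int|\psi'|\le C$. For $s=bs_0$ with $e^{-2\sqrt\ell}\le b\le e^{2\sqrt\ell}$, equation (15) becomes

$$\mathbb E[\psi'e^{-sY}]+(b-1)\,\mathbb E[\psi\lambda\,sYe^{-sY}]=\frac{2b}v\,q[\psi\lambda]+(1+b)\cdot\text{small}. \tag{20}$$

Only slow rises of deep cycles contribute to the first term, so it is $O(\bar d\ell)$ by (12). Taking $b=1$ gives $q[\psi\lambda]=O(\bar d\ell)$. It follows that $\mathbb E[\psi\lambda\,sYe^{-sY}]=O(\bar d\ell)$ for $b\notin(1/2,2)$. The bound extends to $b\in(1/2,2)$, where the integrand is at most four times its value at $b=1/2$.

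Let $\underline s=e^{-2\sqrt\ell}s_0$ and $\overline s=e^{2\sqrt\ell}s_0$. Integrating against $db/b$ gives

$$\mathbb E\big[\psi\lambda\,(e^{-\underline sY}-e^{-\overline sY})\big]=O(\bar d\ell^{3/2}). \tag{21}$$

Let $\iota$ be the indicator of being in a deep cycle before ignition. For $p\ge0$, Lemma 5 places it between $\mathbf 1\{Y<Y_*/2\}$ and $\mathbf 1\{Y<Y_*\}$. Hence, on the support of $\psi$, each of $\iota$, $e^{-s_0Y}$ and $e^{-s_1Y}$ lies between $e^{-\overline sY}$ and $e^{-\underline sY}$, up to small errors.

Combine (20) at $b=1$, equation (16) for the function $\psi\lambda$, and (21). The result is

$$\mathbb E\big[(\psi'-\lambda\psi/L_1)\,e^{-s_0Y}\big]=o(\bar d\ell). \tag{22}$$

Let $\varphi_0$ be a fixed smooth probability density supported in $[0,1]$. Let $\varphi_1(p)=\ell^{-1/2}\varphi(p/\sqrt\ell)$, where $\varphi$ is any fixed smooth probability density with compact support in $(0,\infty)$. Choose

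$$\psi=e^{\Lambda/L_1}\int_0^p(\varphi_0-\varphi_1),\qquad\text{so that}\qquad \psi'-\lambda\psi/L_1=e^{\Lambda/L_1}(\varphi_0-\varphi_1).$$

In (22) we may replace $e^{-s_0Y}$ by $\iota$, at a cost $o(\bar d\ell)$. For the $\varphi_0$ term, the difference is small unless $|H-L_0|\le3\sqrt\ell$, and (14) applies. For the $\varphi_1$ term, use $\varphi_1\le C\lambda/\ell$ and apply (21) to a function equal to one on the support of $\varphi_1$. By (12) and (19),

$$\int e^{\Lambda/L_1}\varphi_1G\,dp=dL_1+o(\bar d\ell).$$

Since $G$ is monotone and $\varphi$ is arbitrary, $G(x)=dL_1e^{-x^2/(2L_1)}+o(\bar d\ell)$ for each fixed value of $x/\sqrt\ell$. Monotonicity and (19) make this uniform in $x\ge0$. Together with (17) and (18), this proves the lemma. ∎

### 4.6 Fast recovery

**Lemma 7.** *If $\theta\ge\ell^2$, then $\mathbb Ep^2=O^*(1/\theta)$. If also $\epsilon\le N^{2/3-\delta}$, then $\operatorname{Var}p\sim1/\theta$.*

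*Proof.* Here $\zeta\asymp\omega$. Put $\tilde W=W(1+\omega\chi)$, and split each step as in Lemma 6. For $Y>0$ we claim that

$$\mathbb E_t\Delta\tilde W=W\Big[\omega^2Q+\frac{\mu(z-2)}{2a}+O^*\big(\omega^3\sqrt Q+\omega^4+\omega/a\big)\Big]. \tag{23}$$

First omit the error term in the mean in (8). By (11), the deterministic move changes $\tilde W$ by $W[\omega^2Q+\omega^3\mathcal R(p,z,\omega)]$. Here $\mathcal R$ is smooth, with derivatives $O^*(1)$. At $(p,z)=(0,1)$ the change is $O(\omega^4)$, so $\mathcal R=O^*(\sqrt Q+\omega)$.

The omitted error contributes at the same order, because $z\tilde W_z/W=O^*(|z-1|+\omega)$. The fluctuation of $z^+$ contributes $W[\mu(z-2)/(2a)+O^*(\omega/a)]$. This proves (23). The same splitting gives

$$\mathbb E_t(\Delta\tilde W)^2\le W\,[C/a+O^*(\omega^4)].$$

Let $F=\exp(-\ell^{3/2}\tilde W)$. Since $a\omega^2\ge c\ell^2$, for $Y>0$ we have

$$\mathbb E_t\Delta F\le-\ell^{3/2}\omega^2FW\,(Q-C\ell^{-1/2}).$$

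For $Y=0$ the drift is nonpositive, and it is at most $-c/a$ if $|p|\le2$.

The displayed bound is positive only where $F\le\exp(-\ell^{3/2}+C\ell)$. On the other hand, $H\ge\ell^{-1/4}$ implies $Q\ge c\ell^{-1/4}$ and $F\ge\exp(-\ell^{3/2}+\ell^{5/4}/2)$. Stationarity of $F$ gives

$$\mathbb P(\ell^{-1/4}\le H\le2\ell)+\mathbb P(Y=0,\ |p|\le2)\le e^{-\ell^{5/4}/3}.$$

At a deep trough, either $H\le2\ell$ or $Y\le1$. In the latter case, this step or the next is silent with probability at least $1/4$. Hence $\omega|\nu|\le Ce^{-\ell^{5/4}/3}$. By Lemma 5 and (12), $H\le\ell^{-1/4}$ except with probability smaller than every power of $1/N$.

We can therefore take $W=1+o(1)$ and $z=1+o(1)$ in (23). With $E=a\omega^2\,\mathbb EQ$, stationarity and Lemma 3 give

$$(1+o(1))E=\frac v2+o(1)+O^*\big(\sqrt{a\omega^4E}+a\omega^4\big).$$

Thus $E=O^*(1)$, which is the first assertion. If $\epsilon\le N^{2/3-\delta}$, then $a\omega^4=O(N^{-3\delta})$, and so $E\to v/2$.

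In that case, stationarity of $p(z-1)$ gives

$$\mathbb E[p^2z-(z-1)^2]=O^*(\omega\,\mathbb E\sqrt Q+\omega^2)=o(1/\theta).$$

Consequently $\mathbb EQ\sim\gamma\,\mathbb Ep^2$, and $\mathbb Ep^2\sim1/\theta$. Stationarity of $z$ gives $\mathbb Ep=\mathbb E[p(1-z)]+O^*(\omega)=o(\theta^{-1/2})$. ∎

### 4.7 Proofs of the theorems

*Theorems 1 and 2.* For $\theta\ge\ell^2$, formula (5) is Lemma 7. Suppose then that $\theta\le\ell^2$. Let $f(p)=\varphi(p/\sqrt\ell)$, where $\varphi$ is smooth with compact support or is a polynomial of degree at most two.

Split $\mathbb Ef$ by a smooth cutoff at $H=h_N$. By Lemma 4, the layer $|H-h_N|\le2$ has probability $O(\bar d\sqrt\ell)$. By (12) and Lemmas 5 and 6, the part above the cutoff is

$$\int f(p)\,\nu(M>|p|)\,dp+o(\bar d\ell^{3/2})=d\int f(p)\,g\big(\max(|p|,\sqrt{2h_N})\big)\,dp+o(\bar d\ell^{3/2}).$$

The tail bound in Lemma 5 justifies the integration of the errors.

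Below the cutoff, apply Lemma 4 and write $e^{-\theta\Phi(H)}=e^{-\theta\beta}+\Gamma$. The section of $\{H\le h_N\}$ at a given $|p|\le\sqrt{2h_N}$ has length $h_N-p^2/2+O(\log\ell)$ in $y$. The constant term therefore contributes

$$d\int f(p)\,(h_N-p^2/2)_+\,dp+o(\bar d\ell^{3/2}).$$

Also $0\le\Gamma\le C\theta e^{-H/2-\theta\Phi(H)}$, so the integral involving $\Gamma$ can be extended to the whole plane. Adding the parts gives

$$\mathbb Ef=c_N\int f\,\Gamma\,dp\,dy+d\int fg\,dp+o(\bar d\ell^{3/2}). \tag{24}$$

By passing to subsequences, we may assume that $\theta$ is bounded or tends to infinity. In the first case, $\Gamma$ has bounded mass and second moment, and the term in $g$ dominates both. In the second, Laplace's method and $\Phi'(0)=1$ give

$$\int\Gamma\,dp\,dy\sim\frac{2\pi}\theta,\qquad \int p^2\,\Gamma\,dp\,dy\sim\frac{2\pi}{\theta^2},$$

and $p\sqrt\theta$ is asymptotically standard normal under the normalized density $\Gamma$.

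In both cases, taking $f=1$ in (24) gives $dJ_0\sim w$ and $2\pi c_N/(1+\theta)\sim1-w$. Taking $f=p^2/\ell$ shows that $\mathbb Ep^2$ is asymptotic to the bracket in (5). The term $\ell^{-10}$ in $\bar d$ is harmless, since that bracket is at least $c\ell^{-2}$.

By symmetry, (24) gives $\mathbb Ep=o(\bar d\ell^2)$. As $\bar d\ell^{3/2}=O(1)$, this implies $(\mathbb Ep)^2=o(\mathbb Ep^2)$. Theorem 1 follows.

Equation (24) also gives the first assertion of Theorem 2. For the second, repeat the splitting with $f=\varphi(p\sqrt\theta)$. The parts other than $\Gamma$ give mass $O(x)+o(1)$ to $\{|p|\le x\sqrt\ell\}$ for every fixed $x>0$. Their contribution therefore vanishes. ∎

*Theorem 3.* Take $\delta=1/12$. Outside the range of Theorem 1, Lemmas 2 and 7 give $\Delta^*=O^*(N^{-7/24})=o(N^{-1/4})$.

Inside that range, put $\theta_c=(3\log\ell)/(2\beta)$. This corresponds to $\epsilon_c$, and we let $\omega_c$ be the corresponding value of $\omega$. Then $\omega^2=\omega_c^2\sqrt{\theta/\theta_c}$. The first term in (5) contributes $O(N^{-1/2})$ to the variance. The second contributes

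$$\omega_c^2\,\sqrt{\theta/\theta_c}\;w\,\frac{J_2}{J_0},\qquad\text{where}\qquad \frac w{1-w}\asymp(1+\theta)\,e^{\beta(\theta_c-\theta)} .$$

Thus $w\to1$ uniformly for $\theta\le\theta_c$. For each fixed $x>0$, we also have $w\sqrt{\theta/\theta_c}\to0$ uniformly for $\theta\ge(1+x)\theta_c$. Since $J_2/J_0\asymp\ell$, only $\theta\asymp\theta_c$ can compete for the maximum. There $L_0\sim L_1\sim\ell/4$, and integration gives

$$\frac{J_2}{J_0}\sim\frac\ell6\cdot\frac{\frac25+\int_1^\infty x^{3/2}e^{1-x}\,dx}{\frac23+\int_1^\infty x^{1/2}e^{1-x}\,dx}=c_*\ell .$$

The supremum of the variance is therefore asymptotic to $c_*\omega_c^2\ell$. It is reached asymptotically at $\theta=\theta_c$, and only along sequences with $\theta\sim\theta_c$. Finally, $\omega_c^4=3uv\log\ell/(4\beta\gamma N)$ and $\theta/\theta_c=(\epsilon/\epsilon_c)^2$. ∎

## 5. Discussion

Within the range of Theorem 1, the annealed network shows three kinds of behavior.

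- **A) Bursting.** For $\epsilon\le\epsilon_c$, the broad component carries asymptotically all the mass, and $(\Delta^*)^2\asymp\epsilon\log N/N$. Faster recovery increases the fluctuations.
- **B) Coexistence.** When $\beta\theta=\frac32\log\log N+\log\log\log N+O(1)$, both components have weights bounded away from zero. Their widths differ by a factor of order $(\log N\log\log N)^{1/2}$.
- **C) Sustained activity.** For $\epsilon\ge C\epsilon_c$ with any fixed $C>\sqrt{5/3}$, we have $(\Delta^*)^2\sim v/(2\gamma a)\propto1/\epsilon$. Faster recovery now reduces the fluctuations.

These results confirm, in the range considered, the vanishing variance emphasized in [5]. They also show that slower recovery does not always make the distribution narrower.

They suggest a reading of the exponent measured in [5]. For the parameters of that measurement, $\theta\approx1.1\times10^3/N$, which runs from about $2$ to $0.03$ over the simulated sizes. At fixed $\epsilon$, the expressions in C and A scale as $\Delta^*\propto N^0$ and, up to a logarithm, $\Delta^*\propto N^{-1/2}$. The observed slope may thus reflect the crossover between them.

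This reading is a conjecture, because our theorems do not cover fixed $\epsilon$. They also do not cover fixed wiring, where correlations shift the critical value of $\sigma$ [6], or the avalanche cutoff exponent reported in [5].

In conclusion, for the annealed network with $N^{1/3}\le\epsilon\le N^{2/3}$, no recovery speed produces fluctuations larger than $N^{-1/4+o(1)}$. The maximum is reached where bursts give way to sustained activity.
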